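\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\obs}{\bar\Lambda}

\title{Proving Structure Recovery for Generative Models\\ without Gradient Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models can combine weak supervision sources into training labels, provided that the dependencies among the sources are known.
Bach, He, Ratner, and R\'e showed that these dependencies can be recovered from unlabeled data by maximizing a marginal pseudolikelihood.
Their proof controls each coordinate of a random gradient and then converts that control into a bound on the parameter error.
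We give a shorter proof that applies Markov's inequality to one integral of the pseudolikelihood ratio.
It yields their guarantee, with the same constants, for dependencies of any order.
It also removes a logarithmic factor: with the other parameters fixed, $O(n)$ samples suffice for pairwise models on $n$ sources.
\end{abstract}

\section{Introduction}

Weak supervision replaces hand-made labels with the votes of many noisy heuristics.
In data programming \citep{ratner}, the votes are combined by a generative model in which the true class is latent.
Heuristics often share their mistakes, so the model has to record which of them depend on one another.

\citet{bach} proposed an algorithm that learns this structure from the votes alone, and their main theorem bounds the number of samples it needs.
The proof has five lemmas.
It computes the gradient and Hessian of the objective, deduces strong convexity, bounds the gradient at the true parameter with Azuma's inequality and a union bound over coordinates, passes through several norms to bound the parameter error, and truncates.

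We show that the gradient need not be estimated at all.
A conditional likelihood ratio has mean one, so the mean of its integral against a Gaussian weight is known exactly.
If the estimate is far from the truth, the ratio has a high peak there.
The peak cannot be narrow, because the features are bounded, and so the integral is much larger than its mean.
By Markov's inequality this is rare.

The argument is an instance of the classical method of mixtures (see Section~\ref{sec:related}).
From the original proof it keeps the Hessian identity, which gives the hypothesis its meaning, and the final truncation.
Its one additional lemma has a three-line proof.
Sections~\ref{sec:background}--\ref{sec:analysis} state the result, and Appendix~\ref{app:proofs} proves it.
Appendix~\ref{app:conventions} justifies conventions that the original proof uses tacitly.

\section{Background}
\label{sec:background}

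We work in the model of \citet{bach}.
Data point $i\in\{1,\dots,m\}$ has a hidden label $y_i\in\{-1,1\}$ and a row of votes $\Lambda_i\in\{-1,0,1\}^n$, one from each of $n$ \emph{labeling functions}.
There are $M$ candidate \emph{dependencies} $\phi_1,\dots,\phi_M$.
Each takes values in $[-1,1]$ and is a function of a nonempty set of votes and possibly of the label.
Examples are the accuracy dependency $y_i\Lambda_{ij}$ and the correlation dependency $\mathbf{1}\{\Lambda_{ij}=\Lambda_{ik}\}$.
Every $\theta\in\R^M$ defines a distribution
\[
p_\theta(\Lambda,Y)\propto\exp\Bigl(\sum_{i=1}^m\sum_{s=1}^M\theta_s\phi_s(\Lambda_i,y_i)\Bigr)
\]
with independent rows and full support.
Its \emph{structure} is the set $\{s:\theta_s\neq0\}$.
The learner sees the votes, denoted $\obs$, and none of the labels.

\section{Structure Learning without Labels}

The algorithm of \citet{bach} solves a separate problem for each labeling function $j$.

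\subsection{Learning Objective}

The $j$th objective is the log marginal pseudolikelihood
\[
L_j(\theta)=\sum_{i=1}^m\log p_\theta(\obs_{ij}\mid\obs_{i\setminus j}),
\]
where $\obs_{i\setminus j}$ is row $i$ without its $j$th entry.
Let $\Phi_j$ be the vector of those dependencies that involve vote $j$ or the label.
Write $d_j$ for its length and put $d=\max_j d_j$.
All other dependencies cancel from the conditional probabilities.
When $j$ is fixed we therefore drop their coordinates and regard $L_j$ as a function on $\R^{d_j}$.

\subsection{Implementation}
\label{sec:implementation}

Algorithm~1 of \citet{bach} optimizes $L_j$ by gradient steps on one row at a time, with occasional truncation toward zero.
Their guarantee concerns the schedule specified in their Lemma~5 and proof outline: the steps are run to convergence, and there is a single truncation, of size $\kappa/2$, at the end.
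Here $\kappa$ is the signal strength defined below.
Under this schedule the algorithm does the following for each $j$:
\begin{enumerate}
\item It computes the maximizer $\hat\theta^{(j)}$ of $L_j$ over the feasible parameters.
\item It selects every dependency $s$ that involves vote $j$ and has $|\hat\theta^{(j)}_s|>\kappa/2$.
\end{enumerate}
The output is the union of the selections.
The original proof takes convergence for granted.
We verify in Appendix~\ref{app:finite} that the guarantee also holds for a sufficiently long finite run with feasible iterates.

\section{Analysis}
\label{sec:analysis}

We use the three conditions of \citet{bach}.
First, the model is well specified: for a convex feasible set $\Theta\subseteq\R^M$,
\begin{equation}
\label{eq:true}
\text{the data are drawn from $p_{\theta^*}$ for some $\theta^*\in\Theta$.}
\end{equation}
Second, every vote is informative: for a constant $c>0$, all $j$, and all $\theta\in\Theta$,
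\begin{equation}
\label{eq:cov}
\frac1m\sum_{i=1}^m\Bigl[\Cov_\theta\bigl(\Phi_j\mid\Lambda_{i\setminus j}=\obs_{i\setminus j}\bigr)-\Cov_\theta\bigl(\Phi_j\mid\Lambda_i=\obs_i\bigr)\Bigr]\succeq cI,
\end{equation}
where $\Phi_j$ is evaluated at $(\Lambda_i,y_i)$.
Third, the true dependencies are not too weak: for a constant $\kappa>0$,
\begin{equation}
\label{eq:signal}
|\theta^*_s|\ge\kappa\quad\text{whenever }\theta^*_s\ne0.
\end{equation}
The feasible set $\Theta_j$ for the $j$th problem is the closure of the projection of $\Theta$ to $\R^{d_j}$.
Condition~\eqref{eq:cov} extends to it by continuity.

Two conventions here come from the original proof and are not explicit in the original statement.
Condition~\eqref{eq:cov} is printed there without the factor $1/m$, although the proof of their Lemma~3 treats the objective as an average.
Convexity of $\Theta$ is used there in passing from a Hessian bound to strong convexity.
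The theorem is false without either convention, as Appendix~\ref{app:examples} shows.

Since \eqref{eq:cov} refers to the observed votes, it is an event.
We bound the probability that it holds and recovery fails.
When it is assumed to hold surely, this is just the probability of failure.

\begin{theorem}
\label{thm:main}
Assume \eqref{eq:true} and \eqref{eq:signal}.
The probability that \eqref{eq:cov} holds and the algorithm does not return exactly the structure of $\theta^*$ is at most
\begin{equation}
\label{eq:bound}
n\Bigl(1+\frac2c\Bigr)^{d/2}\exp\Bigl(-\frac{mc\kappa^2}{16}\Bigr).
\end{equation}
In particular, for any $\delta>0$, this probability is at most $\delta$ whenever
\begin{equation}
\label{eq:samples}
m\ge\frac{32d}{c^2\kappa^2}\log\Bigl(\frac{2nd}{\delta}\Bigr).
\end{equation}
\end{theorem}

The second assertion is Theorem~1 of \citet{bach}.
The first is sharper, as the pairwise case illustrates.

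\begin{corollary}
\label{cor:pairwise}
If all candidates are accuracy or correlation dependencies, then the probability in Theorem~\ref{thm:main} is at most $\delta$ whenever
\[
m\ge\frac{16}{c\kappa^2}\Bigl(n\log\Bigl(1+\frac2c\Bigr)+\log\frac n\delta\Bigr),
\qquad\text{and also whenever}\qquad
m\ge\frac{64n}{c^2\kappa^2}\log\Bigl(\frac{4n}\delta\Bigr).
\]
\end{corollary}

The second sample size is the one in their Corollary~1.
With $c$, $\kappa$, and $\delta$ fixed, it has order $n\log n$, whereas the first has order $n$.

\section{Related Work}
\label{sec:related}

The model, the algorithm, and the guarantee~\eqref{eq:samples} are due to \citet{bach}, and theirs is the only earlier proof that we know.
The Hessian identity in Lemma~\ref{lem:curvature} is a standard exponential-family calculation that also appears in their paper.
Their estimator adapts the supervised method of \citet{ravikumar}.
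\citet{varma} obtain rates that exploit sparsity, for a different algorithm based on robust PCA and under different conditions.

The tools in our proof are known.
Integrating a likelihood ratio over the alternatives is the method of mixtures \citep{robbins}.
\citet{kakade} use a bound on second derivatives to compare a Gaussian mixture with the best single parameter.
\citet{miyaguchi} use smoothness in a similar way to bound penalized maximum likelihoods by integrals.
Lemma~\ref{lem:peak} is a coordinatewise form of this Laplace-type estimate.
Closest in method are \citet{lee} and \citet{clerico}, who derive confidence sets for generalized linear models from mixtures and regret bounds.
Our contribution is to observe that this approach applies to the marginal pseudolikelihood, which need not be concave outside the feasible set, and that it both shortens and sharpens the recovery analysis.

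\section{Conclusion and Future Directions}

Structure recovery follows from the normalization of conditional probabilities and two bounds on curvature.
One bound makes a wrong estimate produce a high peak, and the other makes that peak wide.
The proof controls the Euclidean error, although truncation needs only the largest coordinate error.
It would be interesting to find an equally short argument that takes advantage of sparsity.

\begin{thebibliography}{10}

\bibitem[Bach et~al.(2017)]{bach}
S.~H. Bach, B.~He, A.~Ratner, and C.~R\'e.
Learning the structure of generative models without labeled data.
In \emph{ICML}, 2017. arXiv:1703.00854.

\bibitem[Clerico et~al.(2025)]{clerico}
E.~Clerico, H.~Flynn, W.~Kot{\l}owski, and G.~Neu.
Confidence sequences for generalized linear models via regret analysis.
arXiv:2504.16555, 2025.

\bibitem[Kakade and Ng(2004)]{kakade}
S.~M. Kakade and A.~Y. Ng.
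Online bounds for Bayesian algorithms.
In \emph{NIPS}, 2004.

\bibitem[Lee et~al.(2024)]{lee}
J.~Lee, S.-Y. Yun, and K.-S. Jun.
A unified confidence sequence for generalized linear models, with applications to bandits.
arXiv:2407.13977, 2024.

\bibitem[Miyaguchi and Yamanishi(2018)]{miyaguchi}
K.~Miyaguchi and K.~Yamanishi.
Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity.
arXiv:1810.03825, 2018.

\bibitem[Nedi\'c and Bertsekas(2001)]{nedic}
A.~Nedi\'c and D.~P. Bertsekas.
Incremental subgradient methods for nondifferentiable optimization.
\emph{SIAM Journal on Optimization}, 12(1):109--138, 2001.

\bibitem[Ratner et~al.(2016)]{ratner}
A.~Ratner, C.~De~Sa, S.~Wu, D.~Selsam, and C.~R\'e.
Data programming: Creating large training sets, quickly.
In \emph{NIPS}, 2016. arXiv:1605.07723.

\bibitem[Ravikumar et~al.(2010)]{ravikumar}
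P.~Ravikumar, M.~J. Wainwright, and J.~D. Lafferty.
High-dimensional Ising model selection using $\ell_1$-regularized logistic regression.
\emph{Annals of Statistics}, 38(3):1287--1319, 2010.

\bibitem[Robbins(1970)]{robbins}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Varma et~al.(2019)]{varma}
P.~Varma, F.~Sala, A.~He, A.~Ratner, and C.~R\'e.
Learning dependency structures for weak supervision models.
arXiv:1903.05844, 2019.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

Section~\ref{app:outline} states two lemmas.
Sections~\ref{app:theorem} and~\ref{app:corollary} deduce the theorem and the corollary, and Section~\ref{app:lemmas} proves the lemmas.
All norms are Euclidean.

\subsection{Outline and Lemma Statements}
\label{app:outline}

We define a positive random variable $B$, compute its mean, and show that a large estimation error forces $B$ far above that mean.
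Both lemmas are deterministic.
The first bounds the curvature of the objective, and the second says that bounded curvature rules out narrow peaks.

\begin{lemma}
\label{lem:curvature}
For every coordinate $k$, we have $\partial_k^2L_j\ge-m$ on all of $\R^{d_j}$.
If \eqref{eq:cov} holds, then $\nabla^2L_j\preceq-mcI$ on $\Theta_j$, and consequently $c\le1$.
\end{lemma}

Thus, under \eqref{eq:cov}, $L_j$ is strongly concave on the closed convex set $\Theta_j$ and has a unique maximizer there.

\begin{lemma}
\label{lem:peak}
Let $F\colon\R^r\to\R$ be smooth, let $\beta>0$, and suppose that $\partial_k^2F\ge-\beta$ everywhere for every $k$.
Then, for every $u\in\R^r$,
\[
\int_{\R^r}e^{F(v)}\,dv\ge\Bigl(\frac{2\pi}\beta\Bigr)^{r/2}e^{F(u)}.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}

\begin{proof}
Fix $j$ and define
\[
F(v)=L_j(\theta^*+v)-L_j(\theta^*)-\frac{mc}4\|v\|^2,
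\qquad
B=\int_{\R^{d_j}}e^{F(v)}\,dv.
\]

\emph{The mean of $B$.}
For any $\theta$, feasible or not, let $q_\theta$ be the conditional law of the $j$th column of votes given the other columns.
Then $e^{L_j(\theta)-L_j(\theta^*)}$ is the ratio $q_\theta/q_{\theta^*}$ at the observed column.
By \eqref{eq:true}, its conditional mean is $\sum_xq_{\theta^*}(x)\,q_\theta(x)/q_{\theta^*}(x)=1$.
Hence
\[
\E B=\int_{\R^{d_j}} e^{-mc\|v\|^2/4}\,dv=\Bigl(\frac{4\pi}{mc}\Bigr)^{d_j/2}.
\]

\emph{A large error makes $B$ large.}
Suppose that \eqref{eq:cov} holds, and let $u=\hat\theta^{(j)}-\theta^*$.
Since $\Theta_j$ is convex, $g(t)=L_j(\hat\theta^{(j)}-tu)$ attains its maximum over $[0,1]$ at $0$, so $g'(0)\le0$.
Lemma~\ref{lem:curvature} gives $g''\le-mc\|u\|^2$ on $[0,1]$.
Therefore $g(0)-g(1)\ge mc\|u\|^2/2$, which says that $F(u)\ge mc\|u\|^2/4$.
By Lemma~\ref{lem:curvature} again, Lemma~\ref{lem:peak} applies with $\beta=m(1+c/2)$, and
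\[
B\ge\Bigl(\frac{4\pi}{m(2+c)}\Bigr)^{d_j/2}e^{mc\|u\|^2/4}
=\Bigl(1+\frac2c\Bigr)^{-d_j/2}e^{mc\|u\|^2/4}\;\E B.
\]

\emph{Recovery.}
By Markov's inequality, the probability that \eqref{eq:cov} holds and $\|u\|\ge\kappa/2$ is at most $(1+2/c)^{d/2}e^{-mc\kappa^2/16}$.
If instead $\|u\|<\kappa/2$, then \eqref{eq:signal} shows that $|\hat\theta^{(j)}_s|>\kappa/2$ exactly when $\theta^*_s\ne0$, so the selection for $j$ is correct.
Summing over $j$ proves \eqref{eq:bound}.

For the second assertion we may assume $\delta<1$ and, by Lemma~\ref{lem:curvature}, $c\le1$.
Then \eqref{eq:samples} gives
\[
\frac{mc\kappa^2}{16}\ge\frac{2d}c\Bigl(\log2+\log\frac n\delta\Bigr)\ge\frac dc+\log\frac n\delta.
\]
Since $(1+2/c)^{d/2}\le e^{d/c}$, the bound \eqref{eq:bound} is at most $\delta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pairwise}}
\label{app:corollary}

\begin{proof}
Each $\Phi_j$ has at most $n$ accuracy entries and $n-1$ correlation entries.
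So $d/2<n$, and the first sample size makes \eqref{eq:bound} at most $\delta$.
We may again assume $c\le1$ and $\delta<1$.
The second sample size is then at least the first, because
\[
\frac{4n}c\log\frac{4n}\delta\ge\frac{2n}c+\log\frac n\delta\ge n\log\Bigl(1+\frac2c\Bigr)+\log\frac n\delta.\qedhere
\]
\end{proof}

\subsection{Proofs of Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:curvature}]
The $i$th summand of $L_j$ is
\[
f_i(\theta)=\log\sum_ye^{\theta^\top\Phi_j(\obs_i,y)}-\log\sum_{a,y}e^{\theta^\top\Phi_j((a,\obs_{i\setminus j}),y)},
\]
where $a$ ranges over the values of vote $j$.
Differentiating $\log\sum_xe^{\theta^\top\Phi(x)}$ twice gives $\E[\Phi\Phi^\top]-\E[\Phi]\E[\Phi]^\top$, with $x$ weighted in proportion to $e^{\theta^\top\Phi(x)}$.
Hence $-\nabla^2L_j/m$ is the left side of \eqref{eq:cov}.
Its diagonal entries are at most $1$, because a variable with values in $[-1,1]$ has variance in $[0,1]$.
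All three claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peak}]
For $r=1$, Taylor's theorem gives
\[
\int e^{F(u+t)}\,dt\ge e^{F(u)}\int e^{F'(u)t-\beta t^2/2}\,dt
=e^{F(u)+F'(u)^2/(2\beta)}\sqrt{\frac{2\pi}\beta}\ge e^{F(u)}\sqrt{\frac{2\pi}\beta}.
\]
For general $r$, apply this to each of the $r$ iterated integrals in turn.
\end{proof}

\section{Conventions of the Original Analysis}
\label{app:conventions}

Nothing in this appendix is used in Appendix~\ref{app:proofs}.
It addresses points that arise equally in the original proof.

\subsection{Finite Runs}
\label{app:finite}

A finite run makes $T$ passes over the rows with updates $\theta\leftarrow\theta+\eta\nabla f_i(\theta)$.
It then shrinks each coordinate toward zero by $K\eta\epsilon=\kappa/2$ and keeps those whose magnitude still exceeds $\epsilon$.
A single final truncation means that the truncation period satisfies $K\ge mT$, so $\epsilon\to0$ as $T\to\infty$ with $\eta$ fixed.
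The conditions give no concavity outside the feasible set.
We therefore take the iterates to start at a fixed point of $\Theta_j$ and to remain in $\Theta_j$, either on their own or by projection after each step.

The usual argument for incremental methods \citep[cf.][]{nedic} now applies.
Assume \eqref{eq:cov} and write $\hat\theta=\hat\theta^{(j)}$.
Let $z_0,\dots,z_m$ be the iterates of one pass, and put $\rho=\|z_0-\hat\theta\|$.
The first and second derivatives of $f_i$ are bounded, since they are differences of means and of covariances of bounded variables.
Projection is nonexpansive, so $\|z_i-z_0\|=O(\eta)$ and
\[
\|z_i-\hat\theta\|^2\le\|z_{i-1}-\hat\theta\|^2+2\eta\,\nabla f_i(z_0)^\top(z_0-\hat\theta)+O\bigl(\eta^2(1+\rho)\bigr),
\]
with constants that depend only on $m$ and $d$ for $\eta\le1$.
Strong concavity and the optimality of $\hat\theta$ give $\nabla L_j(z_0)^\top(z_0-\hat\theta)\le-mc\rho^2$.
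Summing over $i$, we obtain, for some $C=C(m,d)$ and all sufficiently small $\eta$,
\[
\|z_m-\hat\theta\|^2\le(1-2\eta mc)\rho^2+C\eta^2(1+\rho^2)\le(1-\eta mc)\rho^2+C\eta^2.
\]
The squared optimization error after $T$ passes thus has limit superior at most $C\eta/(mc)$.

The proof of Theorem~\ref{thm:main} counts a vote matrix as a success only when $\|\hat\theta^{(j)}-\theta^*\|<\kappa/2$ for all $j$.
There are finitely many vote matrices, so these inequalities hold with a common margin $\gamma>0$.
Choose $\eta$ small and then $T$ large, so that the optimization error plus $\epsilon$ is less than $\gamma$.
The finite run then returns the true structure on all of these matrices, and Theorem~\ref{thm:main} holds for it unchanged.

\subsection{Normalization and Convexity}
\label{app:examples}

\emph{The factor $1/m$ in \eqref{eq:cov} is needed.}
Take $n=2$, the single dependency $\mathbf 1\{\Lambda_{i1}=\Lambda_{i2}\}$, and $\Theta=[-1,1]$.
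Every summand in \eqref{eq:cov} equals $2e^\theta/(e^\theta+2)^2>1/8$.
Without the factor $1/m$, the condition would hold with $c=m/8$.
For $\kappa=1/m$ and $\delta=1/4$, inequality~\eqref{eq:samples} would then hold for all large $m$.
But the laws of the data under $\theta^*=0$ and $\theta^*=1/m$ have Kullback--Leibler divergence $O(1/m)$.
For large $m$, no procedure finds the structure with probability $3/4$ under both.

\emph{Convexity of $\Theta$ cannot simply be dropped.}
Take $n=1$ and the single dependency with $\phi(0,y)=y$ and $\phi(\pm1,y)=1/2$.
The votes $-1,0,1$ have probabilities proportional to $1,e^{h(\theta)},1$, where $h(\theta)=\log\cosh\theta-\theta/2$.
This strictly convex function has simple zeros at $0$ and at some $\theta_1>0$.
Let $\Theta=\{0,\theta_1\}$ and $\kappa=\theta_1$.
At both points, the left side of \eqref{eq:cov} converges almost surely to the Fisher information $\frac29h'(\theta)^2>0$.
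So \eqref{eq:cov} holds for a fixed $c>0$ with probability tending to one.
Yet the two parameters have different structures and give the votes the same law, so every procedure fails with probability at least $1/2$ under one of them.

\end{document}
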